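\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Pb}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\base}{base}
\DeclareMathOperator{\score}{score}

\begin{document}

\title{Weak Manipulation of Scoring Rules and\\ Strong Manipulation of Copeland with Incomplete Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a coalition knows each of the other votes only as a partial order. Weak Manipulation (WM) asks whether the coalition can make its candidate the unique winner in some extension of these votes. Strong Manipulation (SM) asks whether it can do so in all extensions at once. Dey, Misra, and Narahari proved hardness results for particular voting rules and asked for a classification of all scoring rules.

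We classify WM for all pure scoring rules. For every fixed number of manipulators, it is \NP-complete unless the rule is plurality, veto, or constant. For one manipulator and a broad class of scoring rules, we also find the least number of undetermined pairs per vote that makes WM hard. For Borda this number is one, although finding possible winners is still easy there. Finally, we show that SM for Copeland is \coNP-complete with one manipulator and \Sig-complete with any fixed larger number of manipulators, already with four undetermined pairs per vote. With three undetermined pairs, these two problems are in \Pb{} and \NP{}, respectively.
\end{abstract}

\section{Introduction}

Voting lets a group of agents turn their rankings of a set of candidates into a single decision. Some of the agents may obtain a better decision by reporting rankings that they do not hold. To do so, they need information about the other votes, and they need to compute what to report. This paper is about how the first requirement affects the difficulty of the second.

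\subsection{Background}

Bartholdi, Tovey, and Trick~\cite{BTT} proposed computational hardness as an obstacle to manipulation. They also showed that a greedy algorithm suffices for a single, fully informed manipulator under scoring rules and under Copeland. Dey, Misra, and Narahari~\cite{DMN15} gave the manipulators only a partial order for each other voter, and introduced \textsc{Weak Manipulation} (WM) and \textsc{Strong Manipulation} (SM). Their main finding is that WM is \NP-complete with one manipulator for $k$-approval and $k$-veto with constant $k>1$, and for maximin, Copeland, and Bucklin. Their later paper~\cite{DMN18} adds Borda to this list, obtains the $k$-approval result with four undetermined pairs per vote, and proves that SM for Copeland is \coNP-hard with one manipulator.

\subsection{Motivation}

These results leave three questions. First, they treat scoring rules one at a time, and the general case is posed as an open problem in~\cite{DMN15}. Second, the proof for Borda simulates a second manipulator by an almost empty vote, so it says nothing about manipulators who are almost fully informed. Third, the known lower bounds for SM under Copeland are at the first level of the polynomial hierarchy, whereas the known upper bound is \Sig.

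\subsection{Related Work and Contributions}

The closest problem to WM is \textsc{Possible Winner} (PW), in which there are no manipulators~\cite{KL,XC}. Betzler and Dorn~\cite{BD} and Baumeister and Rothe~\cite{BR} proved that PW is \NP-complete for all nonconstant pure scoring rules other than plurality and veto. Chakraborty and Kolaitis~\cite{CK} gave another proof, based on three-dimensional matching. Dey and Misra~\cite{DM} studied the least number of undetermined pairs per vote that makes PW hard, for a subclass of pure rules that they call smooth. Hardness of PW does not directly give hardness of WM, because the votes of the manipulators are unconstrained and can disturb the scores on which a reduction relies. For Copeland, deciding whether a candidate wins in every extension is \coNP-complete~\cite{XC}.

Let $\ell$ be the number of manipulators, and let $t$ bound the number of undetermined pairs in each vote. We work with unique winners and with polynomial time computable score vectors, and we prove the following.

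\begin{itemize}
\item \emph{A dichotomy for WM.} For every fixed $\ell\ge1$, WM is \NP-complete for every scoring rule that differs from plurality, veto, and the constant rule for all large numbers of candidates (Theorem~\ref{thm:wm}). The rule need not be pure, and its scores may be exponentially large. For pure rules this gives a dichotomy (Corollary~\ref{cor:dich}).

\item \emph{Exact thresholds for one manipulator.} WM is hard with $t=1$ if the score vectors have two different positive gaps, or if polynomially many top positions lead equally many bottom positions by at least three times the least positive gap (Theorem~\ref{thm:one}). If all positive gaps are equal and the number of such positions is bounded, then the value of $t$ in Theorem~\ref{thm:wm} is optimal (Theorem~\ref{thm:alg}).

\item \emph{The complexity of SM for Copeland.} SM is \coNP-complete for $\ell=1$ and \Sig-complete for every fixed $\ell\ge2$, already for $t=4$. For $t\le3$ these problems are in \Pb{} and \NP{}, respectively (Theorems~\ref{thm:cop} and~\ref{thm:copalg}).
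\end{itemize}

Table~\ref{tab} gives examples and a summary. The case $\ell=1$ of SM for Copeland is stated to be \NP-hard in~\cite{DMN15}. By our upper bound, that statement cannot hold under many-one reductions unless $\NP=\coNP$. We do not classify SM for scoring rules with several manipulators.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}\hline
Scoring rule & Least hard $t$, PW~\cite{DM} & Least hard $t$, WM with $\ell=1$\\\hline\hline
$k$-approval, $k$-veto ($k\ge2$) & 4 & 4\\
$(2,1,0,\dots,0)$ & 2 & 2\\
$(2,1,\dots,1,0)$ & $m-1$ & $m-1$\\
Borda & 2 & \textbf{1}\\
Balanced blocks of scores $2,1,0$ & 4 & 4\\
Balanced blocks of scores $3,2,1,0$ & 4 & \textbf{1}\\\hline
\end{tabular}

\medskip
\begin{tabular}{|l|c|c|}\hline
SM for Copeland & $t\le3$ & $t\ge4$\\\hline\hline
$\ell=1$ & in \Pb & \coNP-complete\\
Fixed $\ell\ge2$ & in \NP & \Sig-complete\\\hline
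\end{tabular}
\caption{Summary of results ($m$ is the number of candidates). The WM column follows from Corollary~\ref{cor:thr}; its hardness entry for $k$-approval was known~\cite{DMN18}.}
\label{tab}
\end{table}

Our reductions for scoring rules use partial votes of the kinds found in~\cite{XC,DM,CK}. The new step in Theorem~\ref{thm:wm} is to give the candidates distinct weights under which each partial vote has two cheapest outcomes, while each manipulator has only one. A single weighted sum then determines the scores given by the manipulators and leaves a binary choice in each partial vote.

\textbf{Organization.} Sections~\ref{sec:pre} and~\ref{sec:prob} contain the notation and the problems. Section~\ref{sec:hard} contains the reductions, Section~\ref{sec:alg} the matching upper bounds, and Section~\ref{sec:con} the remaining questions.

\section{Preliminaries}\label{sec:pre}

Let $\CC$ be a set of $m$ candidates. A \emph{partial vote} is a strict partial order $\succ$ on $\CC$, and a \emph{complete vote} is a linear order. A pair of incomparable candidates is \emph{undetermined}. An \emph{extension} of a profile replaces each partial vote by a linear order containing it. To win always means to be the only candidate with the highest score.

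\begin{itemize}
\item \emph{Scoring rules.} A score vector is a sequence $s=(s_1,\dots,s_m)$ of integers with $s_1\ge\dots\ge s_m=0$. A complete vote gives $s_i$ points to its $i$th candidate. A scoring rule specifies a vector $s^m$ for each $m$, computable in time polynomial in $m$. It is \emph{pure} if each $s^m$ is obtained from $s^{m+1}$ by deleting an entry, up to shifting and positive scaling.

\item \emph{Copeland$^\alpha$}, for rational $\alpha\in[0,1]$. The \emph{margin} of $x$ over $y$ is the number of votes with $x\succ y$ minus the number with $y\succ x$. If it is positive, $x$ \emph{beats} $y$. A candidate gets one point for each candidate it beats and $\alpha$ points for each margin of zero.
\end{itemize}

The \emph{gaps} of $s$ are the numbers $g_k=s_k-s_{k+1}$. We call $k$ a \emph{cut} if $g_k>0$. The vector is \emph{simple} if its set of cuts is $\emptyset$, $\{1\}$, or $\{m-1\}$. These are the constant, plurality, and veto vectors. The vector is \emph{uniform} if all its positive gaps are equal. We need two parameters.

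\begin{definition}
Let $\tau(s)$ be the least of the following numbers: $k'-k+1$ for every two cuts $k<k'$, and $4$ if some cut lies in $\{2,\dots,m-2\}$. For simple $s$ there are no such numbers, and $\tau(s)=\infty$.

For nonconstant $s$ with least positive gap $g$, let $\kappa(s)$ be the largest $K$ with $s_K-s_{m+1-K}\ge3g$, or $0$ if there is none.
\end{definition}

A nonsimple vector has $\tau(s)\le4$ unless its cuts are exactly $1$ and $m-1$, in which case $\tau(s)=m-1$.

\section{Problem Formulation}\label{sec:prob}

Fix a voting rule. An instance $(\PP,\ell,c)$ consists of a profile $\PP$ of partial votes over $\CC$, a number $\ell\ge1$ of manipulators given in unary, and a candidate $c$.

\begin{definition}[\textsc{Weak Manipulation}]
Are there $\ell$ complete votes that make $c$ win when they are added to some extension of $\PP$?
\end{definition}

\begin{definition}[\textsc{Strong Manipulation}]
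Are there $\ell$ complete votes that make $c$ win when they are added to any extension of $\PP$ whatsoever?
\end{definition}

For our rules, WM is in \NP{} and SM is in \Sig. Moving $c$ to the top of a vote does not lower its score or raise any other score. We therefore assume throughout that all manipulators rank $c$ first.

We reduce from the following problems.

\begin{itemize}
\item \textsc{Distinct Numerical Matching with Target Sums} (DNMTS). The input consists of three disjoint sets $A,B,D$, each of $q$ distinct positive integers, with $\sum A+\sum B=\sum D$. The question is whether their union can be partitioned into triples $(a,b,d)\in A\times B\times D$ with $a+b=d$. This is \NP-complete~\cite{HWW}.

\item Satisfiability with at most three literals per clause and at most two occurrences of each literal. This is \NP-complete: take the version with at most three occurrences per variable~\cite{Tovey} and eliminate pure literals.

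\item Given a CNF formula $\psi(\xi,\eta)$, is there an assignment to the variables $\xi$ that makes the remaining formula unsatisfiable? This is \Sig-complete~\cite{Wrathall}. It is \coNP-complete when $\xi$ is empty.
\end{itemize}

\section{Hardness Results}\label{sec:hard}

We begin with a lemma that lets us prescribe how many points each rival of $c$ may receive. Adjusting scores by blocks of cyclic votes is standard~\cite{BRR,CK}. We add a rounding step, which handles unique winners even when the gaps are exponentially large.

Let $z\ne c$ be a candidate, and give every $x\notin\{c,z\}$ a \emph{capacity} $\cp(x)\in\mathbb{Z}\cup\{\infty\}$. A \emph{solution} consists of an extension of $\PP$ and $\ell$ votes with $c$ first, which together give each $x\notin\{c,z\}$ at most $\cp(x)$ points.

\begin{lemma}\label{lem:cap}
Fix $\ell$. Suppose we are given a nonconstant score vector, two of its gaps $g,g'$, capacities, and a profile $\PP$ of $n$ partial votes with one reference extension. Assume that the score of $c$ is the same in all extensions, and that every score in every extension differs from its reference value by $ig+jg'$ for integers $|i|,|j|\le n$. Then we can construct in polynomial time a profile $\mathcal{R}$ of complete votes such that $(\PP\cup\mathcal{R},\ell,c)$ is a yes instance of WM if and only if there is a solution.
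\end{lemma}

\begin{proof}
Let $T_x$ be the total that $x$ receives from the extension of $\PP$ and the manipulators. It belongs to the list of numbers
\[
(\text{reference score of }x)+ig+jg'+s_{p_1}+\dots+s_{p_\ell},
\qquad |i|,|j|\le n,\quad 1\le p_1,\dots,p_\ell\le m.
\]
This list has polynomial length. For $x\notin\{c,z\}$, let $\beta_x$ be its least member exceeding $\cp(x)$, or $(n+\ell+1)s_1$ if there is none. Then $T_x\le\cp(x)$ if and only if $T_x<\beta_x$. Let $\beta_c=T_c$, which is a constant. Each $s_p$ is a sum of gaps, so each $\beta_x$ is an explicit integer combination of gaps with polynomially bounded coefficients.

Take a linear order in which $x$ immediately precedes $y$. Its $m$ cyclic shifts give all candidates the same score. In the shift where $x$ and $y$ have positions $k$ and $k+1$, exchange them. Relative to the common score, this block of votes transfers $g_k$ points from $x$ to $y$.

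Use polynomially many blocks to transfer $\beta_x$ points from each $x\ne z$ to $z$. Then transfer $Hs_1$ points from $z$ to each other candidate. For a sufficiently large, polynomially bounded $H$, there is a $\lambda$ such that each $x\ne z$ gets $\lambda-\beta_x$ points from these votes and $z$ gets less than $\lambda-(n+\ell)s_1$. In the whole election, $c$ has score $\lambda$, the candidate $z$ has less, and any other $x$ has score $\lambda+T_x-\beta_x$.
\end{proof}

\begin{theorem}\label{thm:wm}
Consider a scoring rule whose vectors $s^m$ are nonsimple for all sufficiently large $m$. For every fixed $\ell\ge1$, WM with $\ell$ manipulators is \NP-complete, even if every vote has at most $\tau(s^m)$ undetermined pairs.
\end{theorem}

\begin{proof}
Let $(A,B,D)$ be an instance of DNMTS, and put $X=A\cup B\cup D$. The candidates are the members of $X$, the candidates $c$ and $z$, and enough dummies to make $s=s^m$ nonsimple. We create one partial vote for every triple $(a,b,d)\in A\times B\times D$ with $a+b=d$. Each extension of this vote will be of one of three types: \emph{off}, \emph{half}, or \emph{on}. We also define numbers $\delta(x)$ and weights $\omega(x)$ for $x\in X$.

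\emph{Case 1: $\tau(s)=k'-k+1$ for two cuts $k<k'$.} There is no cut strictly between $k$ and $k'$. Put $g=g_k$ and $g'=g_{k'}$. Order $\CC\setminus\{d\}$ linearly, with $a$ in place $k$ and $b$ in place $k'$. Make $d$ incomparable with the candidates in places $k,\dots,k'$, below the earlier ones, and above the later ones. There are $\tau(s)$ undetermined pairs.

An extension is off if $d$ has position $k'+1$, on if $d$ has position $k$, and half otherwise. Since $s_{k+1}=\dots=s_{k'}$, only the scores of $a,b,d$ can vary. Relative to off, these change by $(0,-g',g')$ in a half extension and by $(-g,-g',g+g')$ in the on extension. Let $L=1+\max X$. For $a\in A$, $b\in B$, and $d\in D$, define
\begin{align*}
\delta(a)&=-g,&\delta(b)&=-g',&\delta(d)&=g+g',\\
\omega(a)&=\frac ag+(g+g')L,&\omega(b)&=\frac b{g'},&\omega(d)&=\frac d{g+g'}+gL.
\end{align*}
As $g,g'\ge1$, we always have $0<\omega(b)<\omega(d)<\omega(a)$.

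\emph{Case 2: otherwise.} Now $\tau(s)=4$, there is a cut $k\in\{2,\dots,m-2\}$, and neither $k-1$ nor $k+1$ is a cut. Put $g=g'=g_k$. Let $a,b,d,z$ share the positions $k-1,\dots,k+2$, subject only to $a\succ b$ and $d\succ z$. Fix all other positions. There are four undetermined pairs.

The first two of these four candidates get $g$ points more than the last two. An extension is off, half, or on according as the first two are $\{a,b\}$, $\{a,d\}$, or $\{d,z\}$. Define $\delta=-g$ on $A\cup B$ and $\delta=g$ on $D$, and let $\omega(x)=x/g$.

\medskip
In both cases the weights are positive and distinct, and the following hold.
\begin{enumerate}
\item[(i)] Turning the vote of $(a,b,d)$ from off to on adds $\delta(x)$ points to each $x\in\{a,b,d\}$, and changes no other score in $X$.
\item[(ii)] Turning it from off to half transfers $g'$ points from $b$ to $d$, and $\omega(d)>\omega(b)$.
\item[(iii)] For all $(a,b,d)\in A\times B\times D$, we have $\omega(a)\delta(a)+\omega(b)\delta(b)+\omega(d)\delta(d)=d-a-b$. In particular, $\sum_{x\in X}\omega(x)\delta(x)=0$.
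\end{enumerate}

List $X$ as $x_1,\dots,x_{3q}$ in order of decreasing weight. Let $\base(x)$ be the score of $x$ when all the partial votes are off. Set
\[
\cp(x_i)=\base(x_i)+\delta(x_i)+\ell s_{m+1-i},
\]
and give the dummies infinite capacity. By Lemma~\ref{lem:cap}, it remains to show that there is a solution if and only if the DNMTS instance has a partition.

In the forward direction, turn on the votes of the triples in the partition and turn off the rest. Let every manipulator put $x_i$ in position $m+1-i$. Every finite capacity is then met with equality.

In the reverse direction, take a solution. Write the points that $x_i$ gets from the extension as $\base(x_i)+u_i$, and those from the manipulators as $\ell s_{m+1-i}+v_i$. Thus $u_i+v_i\le\delta(x_i)$. Put $\omega_i=\omega(x_i)$ and $\omega_{3q+1}=0$. By (i)--(iii),
\begin{equation}\label{eq:u}
\sum_i\omega_iu_i\ge0,\quad\text{with equality only if no vote is half.}
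\end{equation}
Any $j$ candidates get at least the sum of the $j$ lowest scores from each manipulator. Hence $V_j=v_1+\dots+v_j\ge0$ for every $j$. Since the weights strictly decrease,
\begin{equation}\label{eq:v}
\sum_i\omega_iv_i=\sum_j(\omega_j-\omega_{j+1})V_j\ge0,
\quad\text{with equality only if all }v_i=0.
\end{equation}
On the other hand, $\sum_i\omega_i(u_i+v_i)\le\sum_i\omega_i\delta(x_i)=0$. So equality holds here and in \eqref{eq:u} and \eqref{eq:v}. It follows that no vote is half and that $u_i=\delta(x_i)$ for all $i$. By (i), $u_i$ equals $\delta(x_i)$ times the number of on triples containing $x_i$. As $\delta(x_i)\ne0$, the on triples partition $X$.
\end{proof}

\begin{corollary}\label{cor:dich}
For a pure scoring rule, WM is in \Pb{} if all its vectors are simple. Otherwise WM is \NP-complete for every fixed number of manipulators.
\end{corollary}

\begin{proof}
For plurality and veto vectors, add $\ell$ empty votes and use the polynomial time algorithm for PW~\cite{BD}. Constant vectors are trivial. Deleting an entry from a simple vector leaves a simple vector. So if a pure rule has one nonsimple vector, all its later vectors are nonsimple, and Theorem~\ref{thm:wm} applies.
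\end{proof}

The preceding proof takes all freedom away from the manipulators. With one manipulator, we can instead use her vote to encode a truth assignment, and this often reduces the number of undetermined pairs to one. The clause votes below, and the use of two unequal gaps in Case II, follow~\cite{DM}.

\begin{theorem}\label{thm:one}
Fix $0<\varepsilon\le1$. Consider a scoring rule such that, for all sufficiently large $m$, the vector $s^m$ is nonuniform or satisfies $\kappa(s^m)\ge m^\varepsilon$. Then WM with one manipulator is \NP-complete, even if every vote has at most one undetermined pair.
\end{theorem}

\begin{proof}
Take a formula with $\nu$ variables and $q$ clauses, with at most three literals per clause and at most two occurrences per literal. Put $N=3\nu+q$ and $R=3N^2+2$. Choose a polynomially bounded $m\ge R^{1/\varepsilon}$ for which the hypothesis holds. Let $s=s^m$, and let $g$ be its least positive gap. Among the positions $3,\dots,R$, there are either $3N$ distinct scores or $N$ positions with a common score $\sigma$. Thus one of the following cases applies.
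\begin{enumerate}
\item[I.] There are $3N$ distinct scores in these positions.
\item[II.] There are $N$ such positions of score $\sigma$, and $s$ has a gap $G>g$.
\item[III.] There are $N$ such positions of score $\sigma$, and $\kappa(s)\ge R$.
\end{enumerate}
In Case III, add the clause $y\vee\neg y$ for every variable $y$.

Let $X$ contain one candidate for each literal and each clause. Add $c$, $z$, and dummies to get $m$ candidates. For each occurrence of a literal $y$ in a clause $e$, create a vote whose only undetermined pair is $\{e,y\}$, in two adjacent positions with gap $g$. We say that $e$ \emph{pays} $y$ if the extension has $y\succ e$. In Case II, also create for each variable a vote whose only undetermined pair consists of its two literals, in adjacent positions with gap $G$.

Let $\base(y)$ be the least possible score of a literal $y$ from these votes. Let $\base(e)$ be the greatest possible score of a clause $e$. Each payment moves $g$ points from a clause to a literal.

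In each case we shall choose a set $Q\subseteq\{3,\dots,m\}$ of $|X|$ positions. Assign position $2$ to $z$, and assign the positions in $\{3,\dots,m\}\setminus Q$ bijectively to the dummies. The capacity of the dummy assigned to $p$ is its constant score from the partial votes plus $s_p$.

We claim that in a solution we may assume that the manipulator puts $X$ in the positions $Q$. Indeed, the candidate assigned to $p$ must be in a position of score at most $s_p$. Exchanging it with the occupant of $p$ respects both capacities. These exchanges put every dummy and $z$ in its assigned position.

\emph{Case I.} By taking every third distinct score, choose $Q=\{p_1,\dots,p_{2\nu+q}\}$ with $s_{p_{i+1}}\ge s_{p_i}+3g$. For a literal $y$ of the $i$th variable, and for the $j$th clause $e$, set
\[
\cp(y)=\base(y)+s_{p_{2i}},\qquad \cp(e)=\base(e)+s_{p_{2\nu+j}}-g.
\]
The literal $y$ can only take a position among $p_1,\dots,p_{2i}$. The clause $e$ makes at most three payments, so it can only take a position among $p_1,\dots,p_{2\nu+j}$. By induction, the literals of the $i$th variable share $p_{2i-1}$ and $p_{2i}$, and the $j$th clause takes $p_{2\nu+j}$.

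The capacity of a clause now says exactly that it pays at least once. The literal in $p_{2i}$ can accept no payment, while the literal in $p_{2i-1}$ can accept all of its possible payments. Calling the latter literal true, we see that there is a solution if and only if the formula is satisfiable.

\emph{Case II.} Let $Q$ consist of positions of score $\sigma$, and set
\[
\cp(y)=\base(y)+\sigma+\max(G,2g),\qquad \cp(e)=\base(e)+\sigma-g.
\]
Again each clause must pay at least once. The literal ranked higher in the vote of its variable has room for $\max(G,2g)-G$ more points. This number lies in $[0,g)$, so that literal can accept no payment. The other literal can accept two. The equivalence follows as in Case I.

\emph{Case III.} Here $|X|=N$. Let $Q$ consist of $N-\nu$ positions of score $\sigma$ and the last $\nu$ positions, which we call \emph{low}. As $\nu\le R\le\kappa(s)$, a low position has score at most $s_R-3g\le\sigma-3g$. Set
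\[
\cp(y)=\base(y)+\sigma,\qquad \cp(e)=\base(e)+\sigma-g.
\]
Given a satisfying assignment, put the true literals low and let every clause pay one true literal. A literal receives at most three payments, so this is a solution.

Conversely, in a solution every clause that is not low must pay a low literal. Each of the $\nu$ disjoint triples $\{y,\neg y,y\vee\neg y\}$ therefore contains a low candidate. There are only $\nu$ low positions, so each triple contains exactly one, and no original clause is low. Hence the low literals are consistent and meet every original clause.

In all three cases, Lemma~\ref{lem:cap} completes the reduction.
\end{proof}

We now turn to SM for Copeland. We use McGarvey's construction~\cite{McG,XC}: any antisymmetric assignment of integer margins to pairs of candidates, all of the same parity, can be realized by complete votes in time polynomial in $m$ and the largest margin. The odd case follows from the even case by starting with one arbitrary vote.

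\begin{theorem}\label{thm:cop}
For every rational $\alpha\in[0,1]$, SM for Copeland$^\alpha$ is \coNP-hard with one manipulator, and \Sig-hard with $\ell$ manipulators for every fixed $\ell\ge2$. Both statements hold even if every vote has at most four undetermined pairs.
\end{theorem}

\begin{proof}
Let $\psi(\xi,\eta)$ be a CNF formula with at least one variable, where $\xi$ is empty if $\ell=1$. We construct an election that has a strong manipulation if and only if some assignment to $\xi$ makes $\psi$ unsatisfiable.

\emph{The clauses.} Introduce a new variable $v_y$ for each literal $y$ over $\xi$ and $\eta$. Let $\Phi$ consist of the \emph{positive} clause $\bigvee_{y\in C}v_y$ for each clause $C$ of $\psi$, and the \emph{negative} clause $\neg v_y\vee\neg v_{\neg y}$ for each complementary pair of literals. For each literal $y$ over $\xi$, introduce one more negative clause $e_y=(\neg v_{\neg y})$, which is not in $\Phi$. We call it a \emph{selector}.

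For an assignment $\pi$ to $\xi$, let $E_\pi$ be the set of selectors $e_y$ with $y$ true under $\pi$. Then
\begin{equation}\label{eq:sat}
\psi(\pi,\eta)\text{ is satisfiable}\iff\Phi\cup E_\pi\text{ is satisfiable}.
\end{equation}
For the forward implication, give $v_y$ the truth value of $y$. For the reverse implication, the literals $y$ with $v_y$ true are consistent with one another and with $\pi$, and they meet every clause of $\psi$.

\emph{Candidates and partial votes.} The \emph{core} candidates are $c$, a rival $w$, the variables $v_y$, the clauses of $\Phi$, the selectors, and a \emph{guard} for each variable in $\xi$. Each guard is associated with the two selectors of its variable. Let $k$ be the number of core candidates, and add $T=2k+1$ dummies.

For each occurrence of a variable $v$ in a clause $e$, including the selectors, create a partial vote. Its first four positions contain $c,w,v,e$, subject only to $c\succ w$ and to
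\[
v\succ e\ \text{ if $e$ is positive},\qquad e\succ v\ \text{ if $e$ is negative}.
\]
The other candidates follow in a fixed order. This vote has four undetermined pairs. We call it a vote \emph{of} $v$ and \emph{of} $e$. Let $d_v\ge1$ be the number of votes of $v$.

\emph{Pairwise contests.} The \emph{free voters} for a pair of candidates are the manipulators and the partial votes in which the pair is undetermined. We add complete votes so that there are no ties and the following \emph{open} contests are decided by their free voters.
\begin{enumerate}
\item A variable $v$ beats $c$ if and only if at least $d_v$ free voters have $v\succ c$.
\item The rival $w$ beats a variable $v$ if and only if at least $d_v$ free voters have $w\succ v$.
\item A positive clause $e$ beats $c$ if and only if some free voter has $e\succ c$.
\item The rival $w$ beats a negative clause $e$ if and only if some free voter has $w\succ e$.
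\item A guard $h$ beats an associated selector $e$ if and only if some manipulator has $h\succ e$.
\end{enumerate}
Every other contest will have a fixed winner.

Each of these conditions has the form ``$a$ beats $b$ if and only if $j\ge\theta$'', where $j$ counts the free voters with $a\succ b$, and $\theta=0$ for a fixed win. It suffices to make the total margin $2(j-\theta)+1$. Suppose the pair has $f$ free voters and gets margin $\mu$ from the remaining partial votes. The added votes must then give margin $f-2\theta+1-\mu$. If there are $n$ partial votes, then $\mu\equiv n+\ell-f\pmod2$. So all the required margins have the parity of $n+\ell+1$, and McGarvey's construction applies.

Choose the fixed winners within the core arbitrarily. Let the dummies form a regular tournament, so that each has score at most $2k=T-1$. Let $N$ be the number of negative clauses, including the selectors. Choose the contests between the core and the dummies to obtain these total numbers of fixed wins:
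\[
c:\ T,\qquad w:\ T-N,\qquad \text{selectors and guards}:\ T-2,\qquad \text{other core candidates}:\ T-3.
\]
This is possible because each target lies between $T-k=k+1$ and $T$, while a candidate has fewer than $k$ wins within the core.

The score of $c$ is always at least $T$. Every core candidate other than $c$ and $w$ has at most two open contests. Hence only $w$, or a selector or guard that wins both its open contests, can reach the score of $c$. Writing $[\cdot]$ for an indicator, we also have
\begin{equation}\label{eq:diff}
\score(w)-\score(c)=\sum_v\bigl([w\text{ beats }v]-[c\text{ beats }v]\bigr)
-\sum_{e\text{ positive}}[c\text{ beats }e]
-\sum_{e\text{ negative}}[e\text{ beats }w].
\end{equation}

\emph{Forward direction.} Suppose that $\psi(\pi,\eta)$ is unsatisfiable. Let $E'$ be the set of selectors outside $E_\pi$, and let $H$ be the set of guards. The first manipulator votes
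\[
c\succ\text{others}\succ E_\pi\succ w\succ E'\succ H,
\]
and all remaining manipulators vote
\[
c\succ\text{others}\succ E'\succ H\succ E_\pi\succ w.
\]
If there are selectors, then $\ell\ge2$ and both kinds of vote occur. In every extension, each selector in $E_\pi$ loses to its guard, each guard loses to its selector in $E'$, and each selector in $E'$ loses to $w$. So only $w$ can reach the score of $c$.

Suppose that it does so in some extension. The manipulators rank every variable between $c$ and $w$. Thus if $w$ beats $v$, all votes of $v$ have $c\succ w\succ v$, and $c$ beats $v$ as well. Every contribution to \eqref{eq:diff} is therefore nonpositive, and so all of them are zero. Call $v$ true if it beats $c$, which is now equivalent to saying that $w$ does not beat $v$.

Each positive clause $e$ beats $c$, so one of its votes has $v\succ e\succ c\succ w$. Then $w$ does not beat $v$, and $v$ is true. Each negative clause $e\in\Phi\cup E_\pi$ loses to $w$, although all manipulators rank it above $w$. So one of its votes has $c\succ w\succ e\succ v$, and this $v$ is false. We have satisfied $\Phi\cup E_\pi$, contrary to \eqref{eq:sat}. Hence $c$ wins in every extension.

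\emph{Reverse direction.} Take a strong manipulation, and let $E$ be the set of selectors that all manipulators rank above $w$. First extend every partial vote by putting both $v$ and $e$ above $c$. Then $c$ loses all its open contests and has score $T$. So no selector or guard wins two open contests. Every selector in $E$ beats $w$ in this extension, and therefore loses to its guard. Consequently no guard has both its selectors in $E$, and $E\subseteq E_\pi$ for some assignment $\pi$.

Suppose that $\Phi\cup E_\pi$ has a satisfying assignment. Extend each partial vote by putting $v$ and $e$ above $c$ if $v$ is true, and below $w$ if $v$ is false. True variables beat $c$ and false variables lose to $w$, so the first sum in \eqref{eq:diff} is nonnegative. Every positive clause beats $c$. Every negative clause in $\Phi\cup E_\pi$ loses to $w$. The remaining selectors are outside $E$, so they also lose to $w$. Thus $\score(w)\ge\score(c)$, a contradiction. By \eqref{eq:sat}, $\psi(\pi,\eta)$ is unsatisfiable.
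\end{proof}

\section{Algorithms for the WM and SM Problems}\label{sec:alg}

We first describe the scores that a vote with fewer than $\tau(s)$ undetermined pairs can give. A \emph{task} $(S,r)$ is the choice of an $r$-element subset of $S\subseteq\CC$, whose members get one point each. The next lemma isolates the kind of structure behind the flow algorithms for PW in~\cite{DM}.

\begin{lemma}\label{lem:tasks}
Let all positive gaps of $s$ equal $1$, and take a partial vote with $t<\tau(s)$ undetermined pairs. The score assignments of its extensions are exactly those obtained by adding to a fixed assignment the points from a list of independent tasks $(S,r)$ with $r\ge1$. This description can be computed in polynomial time.
\end{lemma}

\begin{proof}
For a cut $k$, let $\mathcal{F}_k$ be the family of upward closed sets of size $k$. An extension gives $x$ one point for each cut $k$ such that $x$ is in its first $k$ positions. If $I$ and $J$ are upward closed, every member of $I\setminus J$ is incomparable with every member of $J\setminus I$. Hence
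\begin{equation}\label{eq:cross}
|I\setminus J|\cdot|J\setminus I|\le t.
\end{equation}
Let $k<k'$ be cuts, and let $I\in\mathcal{F}_k$ and $J\in\mathcal{F}_{k'}$. If $I\not\subseteq J$, then $|J\setminus I|\ge k'-k+1>t$, contrary to \eqref{eq:cross}. So any choice of one member from each $\mathcal{F}_k$ forms a chain. Every chain of upward closed sets is realized by some extension. The choices at different cuts are therefore independent.

Distinct $I,J\in\mathcal{F}_k$ satisfy $|I\setminus J|=1$. This is automatic for $k\in\{1,m-1\}$, and for any other cut it follows from \eqref{eq:cross} and $t<4$. We can thus list $\mathcal{F}_k$ by finding one member and trying all single exchanges.

If there is just one member, it gives fixed points. Otherwise write two members as $K\cup\{a\}$ and $K\cup\{b\}$. Any further member has the form $K\cup\{x\}$ with $x\notin\{a,b\}$, or the form $(K\setminus\{u\})\cup\{a,b\}$ with $u\in K$. The two forms cannot both occur, since such sets differ by two exchanges. So a member of $\mathcal{F}_k$ consists of a fixed part together with either one element of some set $S$, or all but one element of some set $S$. In both cases the choice is a task.
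\end{proof}

A flow computation handles these tasks. The manipulator's vote is a different kind of choice, since it must use each score a prescribed number of times. When only three consecutive scores are involved, we can handle it by combining flows with matchings.

\begin{theorem}\label{thm:alg}
Let $s$ be a nonconstant uniform score vector. If every vote has fewer than $\tau(s)$ undetermined pairs, then WM with one manipulator can be solved in time $m^{2\kappa(s)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Scale the positive gaps to $1$, and apply Lemma~\ref{lem:tasks} to every vote. We may assume that $c$ is chosen in every task containing it, since replacing another chosen candidate by $c$ can only help. We fix these choices and remove $c$ from the tasks, reducing their values of $r$ accordingly. The final score of $c$ is now known.

Put $\kappa=\kappa(s)$. Try all choices for the first $\kappa$ and the last $\kappa$ positions of the manipulator's vote, always with $c$ first. Let $Y$ be the set of candidates not yet placed. By the definition of $\kappa$, the remaining positions have scores in $\{\sigma,\sigma+1,\sigma+2\}$ for some $\sigma$. Let $n_i$ of them have score $\sigma+i$.

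Credit every candidate with its fixed points, including $\sigma$ for each member of $Y$. For $x\ne c$, let $b_x$ be the number of further points that $x$ can receive while staying below $c$. Discard the current choice if some $b_x$ is negative. We must choose subsets for the tasks, giving $d_x$ points to each $x$, and a vector $y\in\{0,1,2\}^Y$ with $n_2$ twos and $n_1$ ones, such that $d_x+y_x\le b_x$ for all $x\ne c$. Here $y_x=0$ outside $Y$.

Relax the condition on $y$ to $\sum_xy_x=2n_2+n_1$. The relaxed solutions are the feasible integral flows in the following network. A task $(S,r)$ has supply $r$ and an arc of capacity $1$ to each member of $S$. A node $\mu$ has supply $2n_2+n_1$ and an arc of capacity $2$ to each $x\in Y$, whose flow is $y_x$. Each $x\ne c$ has an arc of capacity $b_x$ to the sink. We need a feasible flow in which $y$ has exactly $n_2$ twos. We claim that one exists if and only if both of the following hold.
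\begin{enumerate}
\item[(a)] Some feasible integral flow has at most $n_2$ twos.
\item[(b)] Some choice for the tasks has $d_x\le b_x$ for all $x\ne c$, and $d_x\le b_x-2$ for at least $n_2$ members of $Y$.
\end{enumerate}

Necessity is clear. For sufficiency, let $f$ be a flow as in (a). By (b), there is a partial flow $f_0$ that routes the supplies of all tasks, and routes two units from $\mu$ through each of $n_2$ candidates. Decompose $f-f_0$ into simple unit paths from $\mu$ to the sink and simple unit cycles, all agreeing in sign with $f-f_0$. Add only the paths to $f_0$. This gives a feasible flow $f_1$. No path returns to $\mu$, so $f_1$ has at least $n_2$ twos.

Now add the cycles one at a time, passing from $f_1$ to $f$ through feasible integral flows. A simple cycle either leaves $y$ unchanged, or raises one entry by $1$ and lowers another by $1$. Thus the number of twos changes by at most one at each step, and it equals $n_2$ at some step. This proves the claim.

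Condition (a) is tested by a minimum cost flow, where the second unit on each arc leaving $\mu$ costs $1$ and all other units are free.

For (b), form an undirected graph that joins each task $(S,r)$ to the members of $S$. Require degree exactly $r$ at the task and degree at most $b_x$ at each candidate $x$. For each $x\in Y$, add a triangle $x,x',x''$ whose two new vertices must have degree exactly $1$. Give the edge $xx'$ weight $1$, and give all other edges weight $0$. A subgraph meeting these bounds uses either $x'x''$, or both $xx'$ and $xx''$. So (b) holds if and only if some such subgraph has weight at least $n_2$. A maximum weight subgraph with given lower and upper degree bounds can be found in polynomial time~\cite{Gabow}.
\end{proof}

\begin{corollary}\label{cor:thr}
Consider WM with one manipulator and at most $t$ undetermined pairs per vote.
\begin{enumerate}
\item For a rule as in Theorem~\ref{thm:one}, the problem is in \Pb{} for $t=0$ and \NP-complete for $t\ge1$.
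\item Suppose that $s^m$ is uniform and nonsimple for all large $m$, and that $\kappa(s^m)$ is bounded. Then the problem is in \Pb{} for $t<\tau(s^m)$ and \NP-complete for $t\ge\tau(s^m)$.
\item If boundedness in the previous part is weakened to $\kappa(s^m)\le m^{o(1)}$, the problem remains \NP-complete for $t\ge\tau(s^m)$. For $t<\tau(s^m)$, it is not \NP-hard unless the Exponential Time Hypothesis fails.
\end{enumerate}
\end{corollary}

\begin{proof}
The hardness statements are Theorems~\ref{thm:wm} and~\ref{thm:one}. The case $t=0$ is solved by the greedy algorithm of~\cite{BTT}. The other upper bounds follow from Theorem~\ref{thm:alg}; the finitely many small values of $m$ are handled by dynamic programming over the total scores. In the third part, the running time is $2^{m^{o(1)}}$ times a polynomial, so \NP-hardness would give a subexponential algorithm for 3-SAT.
\end{proof}

For Borda we have $\kappa(s^m)=\lfloor(m-2)/2\rfloor$, and for four balanced blocks of scores $3,2,1,0$ we have $\kappa(s^m)\ge\lfloor m/4\rfloor$. The other scoring rules in Table~\ref{tab} are uniform and have $\kappa=0$.

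We finish with the upper bounds for Copeland. They build on the greedy method of~\cite{BTT} and on the extremal extensions used for necessary winners in~\cite{XC}.

\begin{theorem}\label{thm:copalg}
For every rational $\alpha\in[0,1]$, SM for Copeland$^\alpha$ with one manipulator is in \coNP. If every vote has at most three undetermined pairs, then SM is in \Pb{} for one manipulator and in \NP{} for any number of manipulators.
\end{theorem}

\begin{proof}
Consider one manipulator, and let $w\in S\subseteq\CC\setminus\{c\}$. Suppose that she ranks $c$ first and ranks exactly $S\setminus\{w\}$ below $w$. Together with an extension of $\PP$, this determines the scores of $c$ and $w$. Call $w$ \emph{dangerous for $S$} if some extension then gives $\score(w)\ge\score(c)$. A candidate that is dangerous for $S$ is also dangerous for every larger set.

We claim that there is no strong manipulation if and only if some nonempty $S$ has all its members dangerous for $S$. Given such an $S$, consider any vote of the manipulator. Its highest member of $S$ has the rest of $S$ below it, and so reaches the score of $c$ in some extension. If there is no such set, start with $S=\CC\setminus\{c\}$. Repeatedly choose a member that is not dangerous for $S$, give it the highest free position, and delete it from $S$. The resulting vote is a strong manipulation.

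A no instance is therefore certified by a set $S$ together with one extension for each of its members. This proves membership in \coNP.

For the other two statements, it suffices to maximize $\score(w)-\score(c)$ over all extensions in polynomial time, for a given $w$ and $t\le3$. We can then run the procedure above when $\ell=1$, and verify guessed votes for any $\ell$. The objective depends only on comparisons involving $c$ or $w$. It cannot decrease when such a comparison is changed in favor of $w$ or against $c$.

Suppose first that a partial vote does not contain $c\succ w$. The sets $\{x:x\succeq w\}$ and $\{x:c\succeq x\}$ are then disjoint. An extension that puts the first set at the top and the second at the bottom is optimal for all relevant comparisons.

Suppose next that it contains $c\succ w$. Partition $\CC\setminus\{c,w\}$ into
\begin{align*}
U&=\{x:x\succ w,\ c\not\succ x\},&M&=\{x:c\succ x\succ w\},\\
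D&=\{x:x\not\succ w,\ c\succ x\},&F&=\{x:x\not\succ w,\ c\not\succ x\}.
\end{align*}
A member of $F$ is incomparable with both $c$ and $w$, so $t\le3$ gives $|F|\le1$. By transitivity, the vote has extensions of both forms
\[
U\succ F\succ c\succ M\succ w\succ D
\qquad\text{and}\qquad
U\succ c\succ M\succ w\succ F\succ D.
\]
Both are optimal for all comparisons of $c$ and $w$ with $U\cup M\cup D$. Placing the member of $F$ between $c$ and $w$ is no better than either alternative. So we may restrict attention to these two forms.

It remains to choose, for each candidate $x$, how many of the votes with $F=\{x\}$ take the first form. This number affects the objective only through the contests of $x$ with $c$ and with $w$. We can therefore optimize it separately for each $x$ by trying all values.
\end{proof}

\section{Conclusion}\label{sec:con}

For every fixed coalition size, WM is \NP-complete for all pure scoring rules except plurality, veto, and the constant rule. For Borda, one manipulator and one undetermined pair per vote already give a hard problem, although either feature alone gives an easy one. For SM under Copeland, a second manipulator raises the complexity from \coNP-complete to \Sig-complete.

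Some questions remain. Our exact thresholds for WM concern one manipulator and the rules in Corollary~\ref{cor:thr}; for larger coalitions we have shown only that $\tau(s^m)$ undetermined pairs suffice. We have also not answered the part of the question in~\cite{DMN15} that concerns SM for scoring rules with several manipulators, which contains coalitional manipulation with complete information as a special case.

\end{document}
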